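\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\fb}{fb}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\title{A Maximal Sign Gap for Rectangular Matrix Multiplication:\\
Linear versus Nearly Quadratic Additions per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
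\maketitle

\begin{abstract}
Matrix multiplication schemes are commonly found and optimized over
$\F_2$, and then made valid over every ring by giving each nonzero
coefficient a sign.  Sidebottom (arXiv:2611.12907) observed that the
signs can cost additions, and asked when they do not.  We determine the
worst case for long rectangular formats in the alternative-basis model.
For all large $k$ there is an $\F_2$ scheme for $2\times2$ by
$2\times2k$ multiplication, of optimal rank $7k$, that takes at most
$(9+\eps)k$ additions per step and can be signed, but whose every
signing needs $\Omega(k^2/\log k)$ additions in every basis.  No
signed scheme of this size needs more, up to a constant factor.  The
same gap can be built on every scheme with coefficients $0,\pm1$ whose
left matrix has at least two rows, including the $51$-addition
$3\times3$ scheme.  Unless $\mathrm{NP}=\mathrm{ZPP}$, the cost of the
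best signing cannot be approximated in polynomial time within
$k^{1-\eps}$.  For direct powers of a single leg we prove a dichotomy.
If its matroid is regular, every coordinate system admits a signing of
linear cost in a rational basis; otherwise almost every coordinate
system has the maximal gap.  In the flat model we give explicit schemes
with a gap of $\Omega(\log k)$.  All these gaps concern the signings of
a given $\F_2$ scheme or leg, not the optimum over its equivalence
class.
\end{abstract}

\section{Introduction}\label{sec:intro}

A rank-$r$ scheme for the format $\langle a,b,c\rangle$ multiplies an
$a\times b$ matrix by a $b\times c$ matrix with $r$ products of linear
forms.  Many searches for schemes work modulo $2$.  Their output, a
\emph{mask}, is turned into an integer algorithm by replacing each $1$
with $\pm1$ so that the Brent equations hold over $\Z$~\cite{HKS21}.
Following Sidebottom~\cite{Sid26}, we call the result a \emph{sign
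model}.  Schemes with coefficients in $\{0,\pm1\}$ are called
\emph{ternary}, and they are the preferred output of current
searches~\cite{Per26a,Per26b}.

\paragraph{Counting additions.}
The flat model charges for all additions of a scheme in the standard
coordinates.  The alternative-basis model of Karstadt and
Schwartz~\cite{KS20} allows a free change of basis on both inputs and
on the output, and charges for what remains in each recursive step.
In the second model Strassen's scheme~\cite{Str69} costs $12$.  For
rank-23 $3\times3$ multiplication Nielsen~\cite{Nie26} reached $52$,
and Stapleton and Perminov~\cite{SP26} and Sidebottom~\cite{Sid26}
reached $51$.

\paragraph{The sign gap.}
The optimum of a mask over $\F_2$ is a lower bound for all of its sign
models, and both \cite{Nie26} and \cite{Sid26} optimize over $\F_2$
first.  Sidebottom found that most of the sign models he tried miss
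this bound, and he asked for a characterization of those that meet it
\cite[open problem~3]{Sid26}.  Still, wherever he brackets the signed
optimum, it is within one addition of the $\F_2$ optimum.  One might
hope that the best sign model is always nearly as cheap as the mask,
or at least that the exceptions can be recognized efficiently.  We
show that both hopes fail for general formats, the second under a
standard complexity assumption.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A gap of the largest possible order}
  (Section~\ref{sec:gap}).  Every ternary rank-$r$ scheme for
  $\langle a,b,c\rangle$ with $a\ge2$ gives rank-$rk$ masks for
  $\langle a,b,ck\rangle$ that cost $O(k)$ per step and have sign
  models, all of which cost $\Theta(k^2/\log k)$.  Allowing the
  coefficients $\pm2$ restores the linear cost.
\item \textbf{Nearly optimal inapproximability}
  (Section~\ref{sec:hard}).  For rank-$7k$ masks of format
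  $\langle2,2,2k\rangle$, it is NP-hard under randomized reductions to
  tell whether some sign model is within a factor $1+\eps$ of the
  $\F_2$ optimum, or all of them cost at least $k^{2-\eps}$.
\item \textbf{A dichotomy for legs} (Section~\ref{sec:legs}).
  Take $k$ copies of a fixed binary leg and allow rational bases.  If
  the leg has no Fano or dual Fano minor, a signing of cost $O(k)$
  exists in all coordinates.  Otherwise, in almost all coordinates,
  every signing costs $\Omega(k^2/\log k)$.
\item \textbf{An explicit unbounded gap in the flat model}
  (Section~\ref{sec:flat}): rank-$7k$ masks for $\langle2,2,2k\rangle$
  with $O(k)$ additions, whose sign models need $\Omega(k\log k)$.
\end{enumerate}

\paragraph{Scope and earlier work.}
Our formats have one long dimension, and we prove no gap for square
formats.  As in~\cite{Sid26}, sign models are signings of one given
mask.  Changing coordinates is known to affect whether a scheme is
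ternary~\cite{Per26b}.  Theorem~\ref{thm:gap} shows that it can also
move the signed optimum from linear to nearly quadratic, so this
optimum is far from being an invariant of the $\F_2$ class.

For a fully specified matrix, Boyar, Matthews and Peralta~\cite{BMP13}
proved that minimizing additions is NP-hard, and hard to approximate
within some constant.  Our polynomial factor is for a different
problem, in which the signs and the basis are also chosen.  Combining
random data with a counting lower bound in a hardness reduction is an
idea used by Hirahara for partial functions~\cite{Hir22}.  Recombining
products that share a factor is the flip of~\cite{KM23}.  The failure
of signings on the Fano plane goes back to Tutte~\cite{Tut58}.  Our
main step is to amplify such a local failure into a nearly quadratic
lower bound in all bases, inside a scheme that still has a sign model.
The proofs use no computer calculation and have not been
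machine-checked.

\section{The cost model}\label{sec:model}

A scheme consists of three \emph{legs} $U,V,W$, with $r$ nonzero rows
each and with $ab$, $bc$, $ac$ columns, such that
\[
 AB=\sum_{m=1}^r U_m(A)\,V_m(B)\,W_m .
\]
Each leg has independent columns; for an integer scheme this also
holds modulo $2$.  A \emph{signing} of a binary matrix is a ternary
integer matrix with the same support, or equivalently with the same
reduction modulo $2$.  We identify binary vectors with $0/1$ integer
vectors when convenient.  The rational column space of an integer
matrix $M$ is $\col M$.

A \emph{chain} starts from the unit vectors, and each of its steps
appends the sum or difference of two earlier vectors.  It computes $M$
if every nonzero row of $M$ appears in it up to sign.  For
$R\in\{\F_2,\Z,\Q\}$ let $\fl_R(M)$ be the least number of steps over
$R$ (infinite if no chain exists), and put
\[
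 \fb_R(M)=\min_{T\in \mathrm{GL}(R)}\fl_R(MT).
\]
As in~\cite{Sid26}, the output is priced by transposition, so the
\emph{per-step cost} of a scheme over $R=\F_2$ or $\Z$ is
\[
 \fb_R(U)+\fb_R(V)+\fb_R(W)+(r-ac).
\]
The \emph{flat cost} is the same expression with $\fl_R$.  Our
per-step lower bounds are proved for $\fb_\Q\le\fb_\Z$, so they do not
require unimodular bases.

\begin{lemma}[two standard bounds]\label{lem:count}
Let $D\ge2$, and consider integer matrices with $D$ rows and
independent columns.
\begin{enumerate}
\item[(i)] Every ternary one has $\fl_\Z=O(D^2/\log D)$.
\item[(ii)] For $0\le s\le D^2$, those with $\fb_\Q\le s$ have at most
$D^{C_1(s+D)}$ different column spaces, where $C_1\ge1$ is an absolute
constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Lupanov's method (see~\cite{JS13}).  Divide the columns
into groups of about $\frac12\log_3D$, build all ternary vectors on
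each group, and assemble each row with one addition per group.  For
(ii), $\col M=\col MT$, and $MT$ is described by its number of columns,
a chain, and a signed chain vector or zero for each row.  There are at
most $D\,(2(D+s)^2)^s(2(D+s)+1)^D$ descriptions.
\end{proof}

\section{Obstructions to signing}\label{sec:method}

A free basis leaves only the column space of a leg.  We therefore ask
which binary vectors can be signed inside one rational space.

Let $\cC\subseteq\F_2^d$ be a linear code, and write $\circ$ for the
entrywise product.  A \emph{carry map} is a map
$\varphi:\cC\to\F_2^d/\cC$ with
\begin{equation}\label{eq:carry}
 \varphi(z+z')=\varphi(z)+\varphi(z')+z\circ z' .
\end{equation}
A word $z$ \emph{passes} if $y\cdot\varphi(z)=0$ for all
$y\in\cC^\perp$ with $y\circ z=0$, and \emph{fails} otherwise.  Note
that $\varphi(0)=0$, and that two carry maps differ by a linear map.

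\begin{lemma}[the test modulo $4$]\label{lem:carry}
Let the columns of a binary matrix $L$ be a basis of $\cC$, and let
$\hat L$ be a signing of $L$.  The space $\col\hat L$ determines a
carry map under which every word with a signing in $\col\hat L$ passes.
\end{lemma}

\begin{proof}
Some maximal minor of $\hat L$ is odd.  So an integer vector in
$\col\hat L$ is a combination of the columns with odd denominators,
and it reduces modulo $2$ into $\cC$.  For $z\in\cC$ choose an integer
vector $v\in\col\hat L$ with $v\equiv z\pmod2$, and let $\varphi(z)$
be the class of $(v-z)/2$.  Half the difference of two choices is an
integer vector of $\col\hat L$, so $\varphi$ is well defined.  The
binary sum of $z$ and $z'$ is the integer vector $z+z'-2z\circ z'$,
which gives~\eqref{eq:carry}.  If $v$ is a signing of $z$, then
$(v-z)/2$ vanishes outside the support of $z$, and $z$ passes.
\end{proof}

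Index seven coordinates by the nonzero $p\in\F_2^3$.  The
\emph{simplex code} consists of the words $z_x=(x\cdot p)_p$ for
$x\in\F_2^3$, and its dual is the \emph{Hamming code}.  An
\emph{embedding} of a code $\cC_0$ in $\cC$ is a pair of linear maps
$\iota:\cC_0\to\cC$ and $\jmath:\cC_0^\perp\to\cC^\perp$ such that,
for all $y,z,z'$,
\begin{equation}\label{eq:embed}
 \jmath y\cdot(\iota z\circ\iota z')=y\cdot(z\circ z'),
 \qquad y\circ z=0\ \Longrightarrow\ \jmath y\circ\iota z=0 .
\end{equation}

\begin{lemma}[Fano parity]\label{lem:fano}
If the simplex code or the Hamming code embeds in $\cC$, then every
carry map on $\cC$ has a failing word in the image of $\iota$.
\end{lemma}

\begin{proof}
The rule $y\cdot\varphi_0(z)=\jmath y\cdot\varphi(\iota z)$ defines a
carry map $\varphi_0$ on the small code, and if $z$ fails then so does
$\iota z$.  It suffices to treat the two codes themselves.

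\emph{Simplex code.}  For $x\ne0$ let $y_x$ be the indicator of the
line $\{p:x\cdot p=0\}$.  It is a dual word disjoint from $z_x$.
By~\eqref{eq:carry},
\[
 \varphi(z_x)=\sum_i x_i\varphi(z_{e_i})
   +\sum_{i<j}x_ix_j\,z_{e_i}\circ z_{e_j}.
\]
Pair this with $y_x$ and sum over $x\ne0$.  The first sum contributes
$0$, because for each $i$ and $p$ the number of $x$ with $x_i=1$ and
$x\cdot p=0$ is $0$ or $2$.  Each pair $i<j$ contributes the number of
$(x,p)$ with $x_i=x_j=p_i=p_j=1$ and $x\cdot p=0$, which is $3$.  Thus
$\sum_x y_x\cdot\varphi(z_x)=1$, and some $z_x$ fails.

\emph{Hamming code.}  Identify $\F_2^7/\cC$ with $\F_2^3$ by
$z\mapsto\sum_p z_pp$.  A line $\lambda$ is a codeword.  If it passes,
then $n_\lambda\cdot\varphi(\lambda)=0$, where $n_\lambda$ is its
normal vector.  The three lines through $p$ add up to the all-ones
word $\mathbf1$, so~\eqref{eq:carry} gives
\[
 \sum_{\lambda\ni p}\varphi(\lambda)=\varphi(\mathbf1)+p .
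\]
Pair this with $\psi(p)=(p_2p_3,\,p_1p_3,\,p_1p_2)$ and sum over $p$.
Since $\psi(p)+\psi(p')+\psi(p+p')$ is the cross product of $p$ and
$p'$, we have $\sum_{p\in\lambda}\psi(p)=n_\lambda$.  Also
$\sum_p\psi(p)=0$ and $\sum_p\psi(p)\cdot p=1$.  Hence
$\sum_\lambda n_\lambda\cdot\varphi(\lambda)=1$, and some line fails.
\end{proof}

We now amplify a local obstruction.  Let $F$ and $L$ be binary
matrices with independent columns and no zero rows, where $F$ has
$e_0$ columns and $L$ is $d\times e$.  A set $\cP$ of nonzero binary
$d\times e_0$ matrices \emph{obstructs} $L$ if, for every signing
$\hat L$, some $P\in\cP$ has no signing with all its columns in
$\col\hat L$.  Consider
\begin{equation}\label{eq:border}
 M=\begin{pmatrix} I_g\otimes F&0\\
   (P_{tj})_{t\le\ell,\,j\le g}& I_\ell\otimes L\end{pmatrix}.
\end{equation}
In our applications a change of basis over $\F_2$ clears all the
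blocks $P_{tj}$.  Over $\Q$, the column space of any signing retains
information about each of them.

\begin{proposition}[amplification]\label{prop:amplify}
Suppose that $\cP$ obstructs $L$.  Choose the $P_{tj}$ independently
from $\cP\cup\{0\}$, each value having probability at least $\pi$.
Let $D$ be the number of rows of $M$.  With probability at least $1/2$,
every signing $\hat M$ of $M$ satisfies
\[
 \fb_\Q(\hat M)\ \ge\ \frac{\pi\ell g}{(C_1+1)\ln(D|\cP|)}-D .
\]
\end{proposition}

\begin{proof}
Let $s\le D^2$ be the integer part of the right side; we may assume
$s\ge0$.  For a signing $\hat M$ with blocks $\hat P_{tj}$ and
$\hat L_t$, put $Z_{tj}=1$ if some column of $\hat P_{tj}$ lies outside
$\col\hat L_t$, and $Z_{tj}=0$ otherwise.

The matrix $Z$ depends only on $\col\hat M$.  To see this, take the
$t$-th lower block of rows together with all upper blocks except the
$j$-th.  Signings of $F$ and $L$ have independent columns, so these
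rows have rank
\[
 (g-1)e_0+\rank(\hat P_{tj}\mid\hat L_t).
\]
This exceeds $(g-1)e_0+e$ exactly when $Z_{tj}=1$, and the rank of a
set of rows is determined by the column space.  By
Lemma~\ref{lem:count}(ii), signings of cost at most $s$ therefore give
at most $D^{C_1(s+D)}$ matrices $Z$, over all outcomes $M$ together.

Suppose that $M$ has such a signing.  For each $t$, the obstruction
gives some $Q_t\in\cP$ with no signing inside $\col\hat L_t$.  Then,
for all $t$ and $j$,
\[
 Z_{tj}=1\ \Longrightarrow\ P_{tj}\ne0,\qquad
 Z_{tj}=0\ \Longrightarrow\ P_{tj}\ne Q_t .
\]
For fixed $Z$ and $(Q_t)$ this forbids one value for each of $\ell g$
independent blocks, an event of probability at most
$\exp(-\pi\ell g)$.  As $\ell\le D$, the union bound gives
\[
 D^{C_1(s+D)}\,|\cP|^\ell\exp(-\pi\ell g)
 \le(D|\cP|)^{-(s+D)}\le\tfrac12 .\qedhere
\]
\end{proof}

\begin{remark}[free scalars do not help]\label{rem:scalars}
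With a larger constant, the proposition also holds for complex bases,
steps $\mu v+\mu'v'$ with arbitrary complex scalars, and rows computed
only up to scale.  Only the count of matrices $Z$ changes.  Fix the
wiring of a chain and the positions of the rows in it.  Then
$Z_{tj}=0$ means that a sum of squared absolute values of minors
vanishes.  This sum is a polynomial of degree at most $2sD$ in the
$4s$ real and imaginary parts of the scalars.  By~\cite{RBG01},
polynomials in $n$ variables whose degrees sum to $\Delta$ have at
most $\binom{\Delta+n}{n}$ zero patterns.  Each wiring thus gives
$D^{O(s)}$ matrices $Z$.
\end{remark}

\section{The maximal gap}\label{sec:gap}

Fix a ternary rank-$r$ scheme $S=(U,V,W)$ for $\langle a,b,c\rangle$.
Running it on each block of $B=(B_1\mid\dots\mid B_k)$ gives a scheme
for $\langle a,b,ck\rangle$ of per-step cost at most
\[
 \kappa_k=\fb_\Z(U)+k\bigl(\fb_\Z(V)+\fb_\Z(W)+r-ac\bigr).
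\]
The $k$ copies of product $m$ have the same left factor, so they can be
recombined by any $G_m\in\mathrm{GL}_k(\Z)$:
\[
 p_{mi}=U_m(A)\sum_j (G_m)_{ij}V_m(B_j),\qquad
 AB_j=\sum_{m,i}(G_m^{-1})_{ji}\,p_{mi}W_m .
\]
Call this scheme $S[G_1,\dots,G_r]$.  Its second leg is the stack of
the matrices $G_m\otimes V_m$, and its third is the stack of the
$G_m^{-\top}\otimes W_m$.  It is ternary whenever all $G_m$ and
$G_m^{-1}$ are.  Thus a sign model can be built by signing each $G_m$
separately, whereas a short chain needs their signs to fit together.

\paragraph{Gadgets.}
A \emph{gadget} consists of ternary $q\times q$ matrices
$h_1,\dots,h_r$ with ternary inverses, and a set $\cX$ of nonzero
binary vectors of length $q$.  We require that for every $m$ and every
$x\in\cX$, some signing $\hat x$ of $x$ makes $h_m\hat x$ ternary.
The gadget is \emph{coherent} if $\hat x$ can be chosen independently
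of $m$.  Let $L$ be the stack of the $h_m\otimes V_m$, and $P_x$ the
stack of the $(h_mx)\otimes V_m$, both modulo $2$.  The columns of $L$
are independent, because the $h_m$ are invertible and the columns of
$V$ are independent.  The gadget is \emph{obstructed} if
$\{P_x:x\in\cX\}$ obstructs $L$.

Let $k=g+\ell q$, and let $X$ be the binary $\ell q\times g$ matrix
formed by an $\ell\times g$ array of vectors $x_{tj}\in\cX\cup\{0\}$.
For integer matrices $X_m\equiv X\pmod2$ put $H_m=I_\ell\otimes h_m$
and
\begin{equation}\label{eq:G}
 G_m=\begin{pmatrix}I_g&0\\H_mX_m&H_m\end{pmatrix},\qquad
 G_m^{-1}=\begin{pmatrix}I_g&0\\-X_m&H_m^{-1}\end{pmatrix}.
\end{equation}
The reduction of $S[G_1,\dots,G_r]$ modulo $2$ depends only on $X$.
We denote this mask by $\cM(X)$.  After a permutation of rows, its
second leg is~\eqref{eq:border} with $F=V\bmod2$, $P_{tj}=P_{x_{tj}}$
and $D=rk$.

\begin{lemma}[lifts of $\cM(X)$]\label{lem:lifts}
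The mask $\cM(X)$ has a sign model.  If $X_1=\dots=X_r$, then the
integer scheme given by~\eqref{eq:G} has per-step cost at most
$\kappa_k+2r\ell q^2$.  This bound therefore holds for $\cM(X)$ over
$\F_2$, and for one of its sign models if the gadget is coherent.
\end{lemma}

\begin{proof}
Form $X_m$ by signing each $x_{tj}$ as the gadget prescribes for $m$.
Both matrices in~\eqref{eq:G} are then ternary.  For a coherent gadget
these $X_m$ can be taken equal.

If all $X_m$ are equal, then $G_m=\operatorname{diag}(I_g,H_m)\,G$ for
one unimodular $G$.  Let $T$ be an optimal basis change for $V$.
Multiplication by $G^{-1}\otimes T$ turns the second leg into the
stack of the $\operatorname{diag}(I_g,H_m)\otimes V_mT$.  All vectors
$e_j\otimes V_mT$ can be built in $k\fb_\Z(V)$ steps.  Each of the
$r\ell q$ remaining rows is a signed sum of at most $q$ of them.  The
third leg is handled in the same way with $H_m^{-\top}$, and the first
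leg only repeats the rows of $U$.
\end{proof}

\begin{proposition}[an obstructed gadget for every scheme]
\label{prop:gadget}
If $a\ge2$, then $S$ has an obstructed gadget with $q=4$ and
$|\cX|=7$.
\end{proposition}

\begin{proof}
The rows of $V$ are dependent modulo $2$.  Otherwise some binary $B$
would have $V_1(B)=1$ and $V_m(B)=0$ for $m>1$.  The image of
$A\mapsto AB$ would then have dimension at most $1$, whereas its
dimension is $a\rank B\ge2$.

Choose a nonempty set $K$ with $\sum_{m\in K}V_m\equiv0\pmod2$, an
index $m_0\in K$, and a column $\beta$ with $V_{m_0\beta}\ne0$.  The
number $\nu$ of $m\in K\setminus\{m_0\}$ with $V_{m\beta}\ne0$ is odd.
Define
\[
 fx=(x_1,\,x_2,\,x_3,\,x_1+x_2-x_3-x_4),\qquad
 hx=(x_1-x_4,\,x_2-x_4,\,x_3-x_4,\,x_4).
\]
Put $h_{m_0}=f$ and $h_m=h$ for all $m\ne m_0$.  Let $\cX$ consist of
the nonzero vectors of the even-weight subspace $E\subset\F_2^4$.
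Both matrices have ternary inverses.  For $h$ take $\hat x=x$.  For
$f$ choose signs that make the nonzero terms in the last coordinate
alternate.  So this is a gadget.

Modulo $2$, the rows of $f$ and $h$ restrict on $E$ to
\[
 x_1,\ x_2,\ x_3,\ 0\qquad\text{and}\qquad
 x_2+x_3,\ x_1+x_3,\ x_1+x_2,\ x_1+x_2+x_3 .
\]
The seven nonzero forms are the coordinates of a simplex code, whose
words are indexed by $x\in E$.  We embed it in the column code of $L$.
Let $\iota$ send the word of $x$ to $L(x\otimes e_\beta)$, which is
column $\beta$ of $P_x$.

A dual word $y$ selects some of the seven rows, and their sum vanishes
on $E$.  As a form on $\F_2^4$, this sum is either zero or the last row
of $f$.  In the second case select that row too.  The selection is
linear in $y$, and the selected rows of $f$ now have the same sum
$\eta$ as the selected rows of $h$.  Let $\jmath y$ mark the selected
rows of $f$ in block $m_0$, and those of $h$ in each block
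$m\in K\setminus\{m_0\}$.  Then
\[
 (\jmath y)^\top L=\eta\otimes\sum_{m\in K}V_m=0 .
\]
Within the blocks of $K$, the word $\iota z$ contains each of the
three $f$-coordinates of $z$ once and each of the four $h$-coordinates
$\nu$ times, and it is zero elsewhere.  Since $\nu$ is odd,
\eqref{eq:embed} holds.

By Lemmas~\ref{lem:carry} and~\ref{lem:fano}, for every signing
$\hat L$ there is an $x\in\cX$ such that column $\beta$ of $P_x$ has no
signing in $\col\hat L$.
\end{proof}

\begin{theorem}[maximal sign gap]\label{thm:gap}
Let $S$ be a ternary rank-$r$ scheme for $\langle a,b,c\rangle$ with
$a\ge2$, and let $0<\eps\le1$.  For all sufficiently large $k$ there
is a rank-$rk$ mask for $\langle a,b,ck\rangle$ with these properties.
\begin{enumerate}
\item[(i)] Its per-step cost over $\F_2$ is at most $\kappa_k+\eps k$.
\item[(ii)] It has a sign model, and every sign model has per-step cost
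$\Theta_{S,\eps}(k^2/\log k)$.
\item[(iii)] It has an integer lift with coefficients in
$\{0,\pm1,\pm2\}$ and per-step cost at most $\kappa_k+\eps k$.  Some
equivalent mask has a sign model within the same bound.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the gadget of Proposition~\ref{prop:gadget} with
$\ell=\lfloor\eps k/(32r)\rfloor$ and $g=k-4\ell\ge k/2$.  For every
$X$, Lemma~\ref{lem:lifts} gives (i) and a sign model.
Proposition~\ref{prop:amplify}, with $\pi=1/8$ and $D=rk$, gives an $X$
for which every signing of the second leg costs $\Omega(k^2/\log k)$.
The matching upper bound is Lemma~\ref{lem:count}(i).

For (iii), take every $X_m$ to be the $0/1$ matrix $X$.  The entries of
$fx$ and $hx$ then lie between $-2$ and $2$, and Lemma~\ref{lem:lifts}
applies.  Finally, the common factor $G$ in the proof of that lemma
acts by an invertible right multiplication on $B$ and on $AB$.  So
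$\cM(X)$ is equivalent to $\cM(0)$, and the choice $X_m=0$ gives a
sign model of $\cM(0)$ within the bound.
\end{proof}

Two instances are worth recording.

\begin{center}
\begin{tabular}{llcll}
\toprule
base scheme & format & rank & mask, at most & every sign model\\
\midrule
Strassen~\cite{Str69,KS20} & $\langle2,2,2k\rangle$ & $7k$
 & $(9+\eps)k+3$ & $\Theta(k^2/\log k)$\\
$51$ additions~\cite{Sid26} & $\langle3,3,3k\rangle$ & $23k$
 & $(39+\eps)k+12$ & $\Theta(k^2/\log k)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
At these formats and ranks, the transposition term alone makes every
mask cost $\Omega(k)$.  So, among masks that have sign models, the
worst ratio of signed to binary optimum is $\Theta(k/\log k)$.

The masks of the first row are good by the usual tests over $\F_2$.
Their rank is optimal~\cite{HK71}.  Their legs have $7$, $7k$ and $7k$
distinct rows on $4$, $4k$ and $4k$ columns.  The counting floor
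of~\cite{Sid26}, which charges each leg its number of distinct rows
minus its number of columns, is therefore $9k+3$ including the
transposition term.  The masks come within $\eps k$ of it.

\section{The best sign model is hard to approximate}\label{sec:hard}

Say that $S$ has a \emph{coordinate triple} if three rows of $V$ have
supports $\{\beta\}$, $\{\beta'\}$ and $\{\beta,\beta'\}$ with
$\beta\ne\beta'$.  Strassen's scheme has the triple $b_{11}$, $b_{22}$,
$b_{11}+b_{22}$.  In the $51$-addition scheme of
\cite[Appendix~A]{Sid26}, products $3$, $23$ and $2$ form one.

\begin{theorem}[inapproximability]\label{thm:hard}
Fix a ternary scheme $S$ with a coordinate triple, and $0<\eps\le1$.
A randomized polynomial-time algorithm maps each $3$-uniform hypergraph
to a rank-$rk$ mask for $\langle a,b,ck\rangle$ and one of its sign
models.  The mask has per-step cost at most $\kappa_k+\eps k$, and:
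\begin{enumerate}
\item[(i)] if the hypergraph is $2$-colorable, some sign model has
per-step cost at most $\kappa_k+\eps k$;
\item[(ii)] otherwise, with probability at least $1/2$, every sign
model has per-step cost at least $k^{2-\eps}$.
\end{enumerate}
Consequently, unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time
algorithm approximates the least per-step cost of a sign model of such
a mask within a factor $k^{1-\eps}$.
\end{theorem}

\begin{proof}
We build a gadget that is coherent if the hypergraph is $2$-colorable
and obstructed if it is not.

\emph{The gadget.}  Double the number of vertices by adding isolated
ones.  If a proper $2$-coloring exists, there is then one with equal
color classes.  Let $E_0$ be the whole vertex set, and let $E$ range
over $E_0$ and the triples of the hypergraph.  The $q$ coordinates are
the pairs $(E,v)$ with $v\in E$.  Choose a vertex $v_E$ in each $E$,
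and define
\[
 (f\xi)_{E,v}=\begin{cases}\xi_{E_0,v}&E=E_0,\\
   \xi_{E,v}-\xi_{E_0,v}&E\ne E_0,\end{cases}
 \qquad
 (h\xi)_{E,v}=\begin{cases}\sum_{w\in E}\xi_{E,w}&v=v_E,\\
   \xi_{E,v}&v\ne v_E.\end{cases}
\]
Both matrices are ternary with ternary inverses.  In the coordinate
triple, assign $f$ to the product with support $\{\beta\}$ and $h$ to
the product with support $\{\beta,\beta'\}$.  All other products get
the identity.

For a vertex set $J$ let $x^J_{E,v}=1$ if $v\in J$, and $0$ otherwise.
Let $\cX$ consist of the $x^J$ with $|J|=2$ or $J=E_0$.  The vector
$fx^J$ is ternary, and so is $h\hat x^J$ when the nonzero entries of
$\hat x^J$ alternate in sign within each $E$.  Hence this is a gadget,
and Lemma~\ref{lem:lifts} supplies an explicit sign model.

\emph{Colorable implies coherent.}  Put $\hat x^J_{E,v}=\zeta_v$.  For
$J=E_0$ let $\zeta$ be a balanced proper $\pm1$ coloring.  For
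$J=\{v,w\}$ let $\zeta=e_v-e_w$.  In both cases $f\hat x^J$ and
$h\hat x^J$ are ternary.

\emph{Not obstructed implies colorable.}  Suppose that, for one
signing $\hat L$, column $\beta$ of every $P_{x^J}$ has a signing in
$\col\hat L$.  Write that signing as $\hat L$ times a rational vector,
and split this vector into one part of length $q$ for each column of
$V$.  The product with support $\{\beta'\}$ has zeros in column
$\beta$, so its rows force the $\beta'$ part to vanish.  Let $\xi^J$ be
the $\beta$ part.  The other two products of the triple show that
$\hat f\xi^J$ and $\hat h\xi^J$ are signings of $fx^J$ and $hx^J$
modulo $2$.  Here $\hat f$ and $\hat h$ are submatrices of $\hat L$
with the supports of $f$ and $h$, and they do not depend on $J$.

Put $\zeta^J_v=\xi^J_{E_0,v}$.  The condition on $\hat f$ says that
$\zeta^J$ is a signing of the indicator of $J$, and that
$\xi^J_{E,v}=\pm\zeta^J_v$ with a sign independent of $J$.  The
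condition on $\hat h$ then gives signs $\sigma_{E,v}$, independent of
$J$, such that
\begin{equation}\label{eq:disc}
 \Bigl|\sum_{v\in E}\sigma_{E,v}\zeta^J_v\Bigr|\le1
 \qquad\text{for all $E$ and $J$.}
\end{equation}
Take $J=\{v,w\}\subseteq E$.  The two nonzero terms
of~\eqref{eq:disc} must cancel, both for $E$ and for $E_0$.  So
$\sigma_{E,v}\sigma_{E,w}=\sigma_{E_0,v}\sigma_{E_0,w}$.  Thus
$\sigma_{E,\cdot}$ agrees on $E$ with $\sigma_{E_0,\cdot}$ up to one
overall sign.  Now take $J=E_0$.  By~\eqref{eq:disc}, the coloring
$v\mapsto\sigma_{E_0,v}\zeta^{E_0}_v$ has no monochromatic triple.

\emph{Parameters.}  Let $N$ be the least power of $2$ exceeding $q$,
$|\cX|$, $2r/\eps$ and a large constant depending on $S$ and $\eps$.
Put
\[
 k=N^{\lceil5/\eps\rceil},\qquad \ell=k/N^3,\qquad g=k-\ell q\ge k/2 .
\]
Draw each $x_{tj}$ from $\log_2N$ fresh random bits, so that each
member of $\cX\cup\{0\}$ has probability at least $1/N$, and output
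$\cM(X)$.  This takes polynomial time.  Since $2r\ell q^2\le\eps k$,
Lemma~\ref{lem:lifts} gives the bound over $\F_2$ and (i).  In case
(ii), Proposition~\ref{prop:amplify} gives the lower bound
\[
 \Omega\!\left(\frac{k^2}{N^4\log k}\right)-rk\ \ge\ k^{2-\eps},
\]
because $N\le k^{\eps/5}$ and $k$ is large.

Deciding $2$-colorability of $3$-uniform hypergraphs is
NP-complete~\cite{Lov73}.  Run the reduction with $\eps/2$.  A
$k^{1-\eps}$-approximation separates its two cases, and the resulting
test never rejects a colorable hypergraph.  This puts NP inside coRP,
which implies $\mathrm{NP}=\mathrm{ZPP}$.
\end{proof}

For Strassen's scheme $\kappa_k=9k+3$ is the counting floor of these
masks.  In case (i) the signed optimum is then within a factor $1+\eps$
of the $\F_2$ optimum.  The exponent of the hardness factor is best
possible here: Lemma~\ref{lem:count}(i), applied to the supplied sign
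model, is an $O(k/\log k)$-approximation.  By Remark~\ref{rem:scalars},
the lower bounds in Theorems~\ref{thm:gap} and~\ref{thm:hard} also hold
with complex bases and free scalar multiplications.

\section{Which legs have a gap}\label{sec:legs}

The masks above were built to be bad.  For a leg taken by itself, the
maximal gap is the typical behavior unless the leg is very special.  A
binary matroid is \emph{regular} if it has a totally unimodular
representation.  We use two results of Tutte~\cite{Tut58} about the
row matroid of a binary matrix with column code $\cC$.  If it is
regular, some rational space of dimension $\dim\cC$ has the same
minimal supports as $\cC$, each carried by a ternary vector.  If it is
not, then the simplex code or the Hamming code arises from $\cC$ by
shortening and puncturing.

\begin{theorem}[dichotomy]\label{thm:legs}
Fix a binary $d\times e$ matrix $L$ with independent columns.  For
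$T\in\mathrm{GL}_{ek}(\F_2)$ let $M_T=(I_k\otimes L)T$, so that
$\fb_{\F_2}(M_T)=O(k)$.
\begin{enumerate}
\item[(i)] If the row matroid of $L$ is regular, every $M_T$ has a
signing with $\fb_\Q=O(k)$.
\item[(ii)] Otherwise, for all but a $2^{-\Omega(k^2)}$ fraction of the
$T$, every signing of $M_T$ has $\fb_\Q=\Omega(k^2/\log k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\mathcal V$ be Tutte's rational space.  A binary codeword is a
disjoint union of minimal ones, so every word of $\cC$ has a signing in
$\mathcal V$.  Sign the columns of $L$ inside $\mathcal V$, obtaining
$\hat L$, and the columns of $M_T$ inside $\mathcal V^k$.  The latter
are independent modulo $2$, so they form a basis of $\mathcal V^k$.  A
rational change of basis turns them into $I_k\otimes\hat L$.

(ii) Let $\cC_0$ be a simplex or Hamming code obtained by shortening
$\cC$ at a set $R_1$ and puncturing it at a set $R_2$.  Words of
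$\cC_0$ extend linearly to words of $\cC$ that vanish on $R_1$.  Words
of $\cC_0^\perp$ extend linearly to words of $\cC^\perp$ that vanish on
$R_2$.  This is an embedding, so by Lemma~\ref{lem:fano} every carry
map on $\cC$ has a failing word.

We claim that, under any carry map $\varphi$ on $\cC^k$, a uniformly
random word $z=(z_1,\dots,z_k)$ passes with probability
$2^{-\Omega(k)}$, uniformly in $\varphi$.  Fix a carry map $\varphi_0$
on $\cC$.  Then
\[
 \varphi(z)_t=\varphi_0(z_t)+(\Lambda z)_t
\]
for a linear map $\Lambda$.  After choosing bases of $\cC$ and
$\F_2^d/\cC$, we view $\Lambda$ as a $k\times k$ array of
$(d-e)\times e$ blocks.  A word passes exactly when it meets the test
in each block.  In particular, a passing word with $z_t=0$ has
$(\Lambda z)_t=0$.

Choose a largest nonsingular submatrix $\Lambda_{I,J}$, of order
$\rho$, whose rows and columns have $2\rho$ distinct block indices.
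We bound the passing probability in two ways.

First, reveal all $z_t$ outside the blocks of $J$.  Every row of $I$
whose block has $z_t=0$ imposes an affine condition on the unrevealed
part, and these conditions are independent.  Each of these $\rho$
blocks is zero with probability $2^{-e}$, independently.  So the
passing probability is at most
\begin{equation}\label{eq:large}
 (1-2^{-e-1})^\rho .
\end{equation}

Second, consider
$\Lambda-\Lambda_{*,J}\Lambda_{I,J}^{-1}\Lambda_{I,*}$.  Its block
$(t,t')$ vanishes whenever $t\ne t'$ and neither index is used by $I$
or $J$, since a nonzero entry there would enlarge the submatrix.  Hence
$\Lambda=\Delta+\Gamma$, with $\Delta$ block diagonal and
$\rank\Gamma\le\rho+2\rho d\le3d\rho$.  Replace $\Gamma z$ in the tests
by a fixed vector $o$.  The tests in different blocks become
independent, and each excludes some value of $z_t$.  If $o_t\ne0$ it
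excludes $0$.  If $o_t=0$ it excludes a failing word of the carry map
$\varphi_0+\Delta_{tt}$.  Summing over $o$ in the image of $\Gamma$
bounds the passing probability by
\begin{equation}\label{eq:small}
 2^{3d\rho}(1-2^{-e})^k .
\end{equation}
Fix a small $\delta=\delta(L)>0$.  Using~\eqref{eq:large} when
$\rho\ge\delta k$, and~\eqref{eq:small} otherwise, proves the claim.

Now fix a rational space that is the column space of a signing of some
$M_T$.  It determines a carry map on $\cC^k$ by Lemma~\ref{lem:carry}.
For a uniformly random square binary matrix $T$, the $ek$ columns of
$(I_k\otimes L)T$ are independent uniform words.  By the claim, all of
them have signings in this space with probability $2^{-\Omega(k^2)}$.
Conditioning on invertibility loses a factor of at most $4$.  A union
bound over the spaces counted in Lemma~\ref{lem:count}(ii), with
$D=dk$ and $s$ a small multiple of $k^2/\log k$, finishes the proof.
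\end{proof}

\section{The flat model}\label{sec:flat}

Without a free basis, a cheap mask cannot hide $k^2$ random bits, and
the counting arguments above do not apply.  The gap is still unbounded,
because the Brent equations can force a prescribed $0/1$ matrix into
every sign model.

\begin{theorem}[flat sign gap]\label{thm:flat}
Let $Y$ be an $n\times n$ matrix of zeros and ones, and let $k=2n+1$.
There is a rank-$7k$ mask for $\langle2,2,2k\rangle$, explicit in $Y$,
of flat cost $O(n+\fl_{\F_2}(Y))$.  It has a sign model, and every sign
model has flat cost at least $\fl_\Z(Y)$.  In particular, for
infinitely many $k$ there is an explicit such mask of flat cost $O(k)$
whose sign models all cost $\Omega(k\log k)$.
\end{theorem}

\begin{proof}
Let $\mathbf1$ be the all-ones column of length $n$, and put
\[
 G=\begin{pmatrix}I&0&0\\ \mathbf1^\top&1&0\\ Y&\mathbf1&I\end{pmatrix},
 \qquad
 G^{-1}=\begin{pmatrix}I&0&0\\ -\mathbf1^\top&1&0\\
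   \mathbf1\mathbf1^\top-Y&-\mathbf1&I\end{pmatrix}.
\]
Both are ternary.  With $S$ Strassen's scheme, $S[G,\dots,G]$ is
therefore a sign model of its own reduction, which is our mask.  Over
$\F_2$, both $G$ and $G^{-\top}$ cost $\fl_{\F_2}(Y)+O(n)$, the second
by transposition.  Each is applied to four coordinates, which gives the
upper bound.

Only one of Strassen's products, $(a_{11}+a_{22})(b_{11}+b_{22})$,
involves all three of $a_{11}$, $b_{11}$ and the output entry $(1,1)$.
In an arbitrary sign model, let $\hat G_{ij}$ be the coefficient of
$(B_j)_{11}$ in the $i$-th copy of that product.  Then $\hat G$ is a
signing of $G$.  The Brent equations for $a_{11}$, $(B_j)_{11}$ and
$(AB_{j'})_{11}$ say that $\hat G$ has an inverse with the support of
$G^{-1}$.  After negating rows to make the diagonal positive,
\[
 \hat G=\begin{pmatrix}I&0&0\\ \sigma^\top&1&0\\ \hat Y&\tau&I\end{pmatrix}
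 \qquad\text{with }\sigma,\tau\in\{\pm1\}^n .
\]
The lower left block of its inverse is $\tau\sigma^\top-\hat Y$, and
it must vanish wherever $Y$ is $1$.  Thus
$\hat Y=\operatorname{diag}(\tau)\,Y\operatorname{diag}(\sigma)$.  Up
to row and column signs, $Y$ is a submatrix of the second leg.
Projecting a chain for that leg onto these columns shows that it has at
least $\fl_\Z(Y)$ steps.

For the last assertion we use the classical Sylvester example.  Let
$n=2^d-1$, let the rows of $H$ list the nonzero vectors of $\F_2^d$,
and let $Y=HH^\top\bmod2$.  Over $\F_2$ the matrix $H$ costs less than
$n$, and $H^\top$ costs less than $2n$ by transposition.  Over $\Z$ we
have $YY^\top=2^{d-2}(I+\mathbf1\mathbf1^\top)$, so
$|\det Y|\ge2^{(d-2)n/2}$.  A step of a chain at most doubles the
largest absolute value of a determinant of $n$ of its
vectors~\cite{Mor73}.  Hence $\fl_\Z(Y)\ge(d-2)n/2$.
\end{proof}

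\section{Open problems}\label{sec:open}

(1)~Is the sign gap unbounded for square formats?  Our argument needs
the change of coordinates to carry many more bits than the scheme has
products, and this fails for $\langle n,n,n\rangle$.
(2)~Is it unbounded after minimizing over all representatives of a
class, or over all integer lifts?  By Theorem~\ref{thm:gap}(iii), our
examples do not show this.
(3)~Is the flat gap polynomial?  By Theorem~\ref{thm:flat}, a
polynomial separation between $\fl_\Z(Y)$ and $n+\fl_{\F_2}(Y)$ for
$0/1$ matrices would suffice.
(4)~Can the reduction of Theorem~\ref{thm:hard} be made deterministic?

\begin{thebibliography}{99}
\small
\bibitem{BMP13} J.~Boyar, P.~Matthews and R.~Peralta.  Logic
minimization techniques with applications to cryptology.
\emph{J. Cryptology} 26 (2013).
\bibitem{HKS21} M.~Heule, M.~Kauers and M.~Seidl.  New ways to multiply
$3\times3$-matrices.  \emph{J. Symbolic Comput.} 104 (2021).
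\bibitem{Hir22} S.~Hirahara.  NP-hardness of learning programs and
partial MCSP.  \emph{Proc. FOCS}, 2022.
\bibitem{HK71} J.~Hopcroft and L.~Kerr.  On minimizing the number of
multiplications necessary for matrix multiplication.
\emph{SIAM J. Appl. Math.} 20 (1971).
\bibitem{JS13} S.~Jukna and I.~Sergeev.  Complexity of linear Boolean
operators.  \emph{Found. Trends Theor. Comput. Sci.} 9 (2013).
\bibitem{KS20} E.~Karstadt and O.~Schwartz.  Matrix multiplication, a
little faster.  \emph{J. ACM} 67 (2020).
\bibitem{KM23} M.~Kauers and J.~Moosbauer.  Flip graphs for matrix
multiplication.  \emph{Proc. ISSAC}, 2023.
\bibitem{Lov73} L.~Lov\'asz.  Coverings and colorings of hypergraphs.
\emph{Proc. 4th Southeastern Conf. on Combinatorics, Graph Theory and
Computing}, 1973.
\bibitem{Mor73} J.~Morgenstern.  Note on a lower bound of the linear
complexity of the fast Fourier transform.  \emph{J. ACM} 20 (1973).
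\bibitem{Nie26} H.~Nielsen.  A 52-addition, rank-23 scheme for exact
$3\times3$ matrix multiplication.  arXiv:2609.06588.
\bibitem{Per26a} A.~I.~Perminov.  Fast matrix multiplication in small
formats: discovering new schemes with an open-source flip graph
framework.  arXiv:2603.02398.
\bibitem{Per26b} A.~I.~Perminov.  So many ways to multiply $3\times3$
matrices: a large dataset of rank-23 schemes.  arXiv:2611.31155.
\bibitem{RBG01} L.~R\'onyai, L.~Babai and M.~Ganapathy.  On the number
of zero-patterns of a sequence of polynomials.
\emph{J. Amer. Math. Soc.} 14 (2001).
\bibitem{Sid26} G.~Sidebottom.  51 additions per recursive step for
rank-23 $3\times3$ matrix multiplication, machine-checked over
arbitrary rings.  arXiv:2611.12907.
\bibitem{SP26} J.~Stapleton and A.~Perminov.  A 51-addition
alternative-basis kernel for rank-23 $3\times3$ matrix multiplication.
arXiv:2609.32388.
\bibitem{Str69} V.~Strassen.  Gaussian elimination is not optimal.
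\emph{Numer. Math.} 13 (1969).
\bibitem{Tut58} W.~T.~Tutte.  A homotopy theorem for matroids, I, II.
\emph{Trans. Amer. Math. Soc.} 88 (1958).
\end{thebibliography}

\end{document}
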